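# Facet Complexity of Multi-Scenario Linearization Polytopes for Multivariate Risk Constraints

Claude

*Autonomous unpublished manuscript*

Abstract: Cuts for multivariate constraints based on second-order stochastic dominance (SSD) or conditional value-at-risk (CVaR) are generated by mixed-integer programs that linearize one shortfall per scenario. For $d$ criteria with weights in the unit simplex, Küçükyavuz and Noyan described the convex hull of one linearization by $O(d)$ inequalities, and proposed treating several scenarios jointly. We determine how many facets the joint hull of $r$ linearizations can have in the original variables, when the big-M coefficients are non-binding. For fixed $r\ge2$, the maximum is $\Theta(d^{r2^{r-1}+r-1})$ for SSD and $\Theta(d^{r2^{r-1}+r})$ for CVaR. Two scenarios thus give $\Theta(d^5)$ and $\Theta(d^6)$. For all $d\ge3$ and $r\ge1$, the logarithm of either maximum is $\Theta(r\min\{d,2^r\}\log(d/r+r/d))$. We also find its leading constant as $r/d\to\infty$.

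*Keywords*: stochastic programming; integer programming; multivariate risk constraints; convex hull; facet complexity; lower bounds

**1. Introduction** A multivariate risk constraint compares a decision-dependent random vector with a benchmark under a whole family of weightings of its $d$ criteria. Homem-de-Mello and Mehrotra (2009) study such constraints for SSD, and Noyan and Rudolf (2013) study them for CVaR. In both cases, finding a violated weighting is a non-convex problem. Its mixed-integer programming (MIP) formulations use binary variables to record the signs of the shortfall arguments, and their relaxations are weak.

Küçükyavuz and Noyan (2016) strengthen these formulations one scenario at a time. For weights in the unit simplex, they describe the convex hull of a single shortfall linearization by $O(d)$ inequalities, with no additional variables. They also report that the SSD inequalities need further strengthening in practice, and suggest studying two or more scenarios together. Later work improves the CVaR formulation for equally likely scenarios (Liu et al., 2017), but we know of no description or facet count for the joint hulls.

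The closest results concern other piecewise linear structures. A shortfall is a rectified linear unit, and Anderson et al. (2020) give ideal formulations of one unit over a box or a product of simplices. Over a box, these have exponentially many facets. Joint relaxations of small groups of units are computed numerically in neural network verification (Singh et al., 2019; Müller et al., 2022). Vielma (2018) studies the size of ideal formulations without auxiliary continuous variables, and characterizes their facets for SOS2 constraints. None of these works determines how the count grows when several shortfalls share one simplex.

In this paper, we determine that growth. Let $F_S(d,r)$ and $F_Q(d,r)$ be the largest numbers of facets of the $r$-scenario hulls for SSD and CVaR, defined with non-binding big-M coefficients in Section 2. For fixed $r\ge2$, we prove
$$F_S(d,r)=\Theta\big(d^{\,r2^{r-1}+r-1}\big),\qquad F_Q(d,r)=\Theta\big(d^{\,r2^{r-1}+r}\big).$$
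For SSD, the linear size of the one-scenario description is therefore followed by $d^5$, $d^{14}$ and $d^{35}$. Random data attain these orders almost surely under a local positivity condition on their density. For $d\ge3$ and $r/d\to\infty$, we prove
$$F_S(d,r)=(r/d)^{(1+o(1))(d-2)r},\qquad F_Q(d,r)=(r/d)^{(1+o(1))(d-1)r}.$$
Three criteria thus already allow superexponentially many facets. Finally, we determine $\log F_S$ and $\log F_Q$ up to absolute constant factors for all $d\ge3$ and $r\ge1$. In particular, both maxima are $2^{\Theta(n^2)}$ when $d=r=n$.

Section 2 defines the hulls and proves a general upper bound. Section 3 gives a complete linear description and settles the case of fixed $r$. Section 4 treats many scenarios, Section 5 covers all parameter values, and Section 6 concludes.

## 2. Definitions and Preliminary Results

We write $[n]=\{1,\dots,n\}$, $[x]_+=\max(x,0)$ and $\Delta_d=\{c\in\mathbb R^d_+:\sum_jc_j=1\}$. The unit vectors are $e_i$, and $|s|$ is the number of ones in a binary vector $s$.

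**2.1 The joint linearization polytopes** Let $A\in\mathbb R^{r\times d}$ have columns $a_1,\dots,a_d$, one per criterion, and let $L\le U$. Put $t=t(c,z)=Ac+z\mathbf 1$.

Definition 2.1 *The* joint linearization polytope *$P=P(A,L,U)$ is the convex hull of the points $(c,z,v,\beta)$ with $c\in\Delta_d$, $z\in[L,U]$ and*
$$\beta_i\in\{0,1\},\qquad (2\beta_i-1)t_i\ge0,\qquad v_i=\beta_it_i,\qquad i\in[r]. \tag{1}$$
*We call these points* feasible. *The maximum number of facets of $P$ is denoted by $F_S(d,r)$ over instances with $L=U=0$, and by $F_Q(d,r)$ over instances with $L<U$.*

Conditions (1) result from eliminating $\delta_i$ from the usual system
$$v_i-\delta_i=t_i,\qquad 0\le v_i\le M_i\beta_i,\qquad 0\le\delta_i\le\hat M_i(1-\beta_i),$$
when the big-M coefficients are *non-binding*, that is, $M_i\ge\max[t_i]_+$ and $\hat M_i\ge\max[-t_i]_+$.

- For SSD, row $i$ of $A$ is a fixed benchmark realization minus the $i$th outcome realization, and $z=0$.
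- For CVaR, row $i$ is the negative of the $i$th outcome realization, and $z$ is the quantile variable. The constraints that tie $z$ to a confidence level are not part of this substructure.

The polytopes $\mathrm{conv}(\mathcal S)$ and $\mathrm{conv}(\mathcal Q)$ of Küçükyavuz and Noyan (2016) are instances with $r=1$.

**2.2 Faces and facets** Let $\varphi$ be an affine function that is nonnegative and not identically zero on a polytope. It defines a facet if every affine function vanishing on its zero set in the polytope is a multiple of $\varphi$ there. We use this test throughout.

A face has no more facets than the polytope itself. The face $z=L$ gives $F_S\le F_Q$, and the face $c_d=0$ shows that both functions are nondecreasing in $d$. Adding a scenario with $t_i>0$ everywhere gives an affinely isomorphic polytope. Hence both functions are nondecreasing in $r$, and $F_S(d,r)\ge d$ for $d\ge2$.

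Lemma 2.1 *Let $B\subset\mathbb R^D$ be a box, and let $t_1,\dots,t_n$ be nonconstant affine functions on $\mathbb R^D$. Let $P_B$ be the convex hull of the points $(x,v,\beta)$ with $x\in B$ that satisfy (1) for these functions. Then $P_B$ has at most $\min\{F_S(D+1,n+2D),\,F_Q(D,n+2D)\}$ facets.*

Proof. Identify $\mathbb R^D$ with the affine hull of $\Delta_{D+1}$, or of $\Delta_D\times[0,1]$, so that this domain contains $B$. Add the $2D$ affine functions whose nonnegativity defines $B$. The face on which their binary variables equal one is affinely isomorphic to $P_B$.

Affine functions on a unit simplex are linear in $c$, which settles the first case. In the second case, choose the $z$-direction so that every function has a nonzero coefficient of $z$, and rescale that coefficient to one. Rescaling $t_i$ changes the hull by an affine isomorphism. For the factor $-1$, the isomorphism is $(v_i,\beta_i)\mapsto(v_i-t_i,1-\beta_i)$. □

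**2.3 A general upper bound** In statements covering both cases, $F$ denotes $F_S$ or $F_Q$, and $D$ denotes the dimension of the domain, which is $d-1$ or $d$, respectively. The upper bound theorem (McMullen, 1970) implies that an $n$-dimensional polytope with at most $N$ facets has at most $2\sum_{j\le n/2}\binom Nj$ vertices.

Proposition 2.1 *For $d\ge3$ and $r\ge1$, with absolute implied constants,*
$$\log F(d,r)=O\big(rd\log(d/r+r/d)\big). \tag{2}$$
*If also $r\ge d$, then*
$$\log F(d,r)\le(r+D)\big((D-1)\log(r/d)+O(D)\big). \tag{3}$$

Proof. Every extreme point of $P$ lies above a point of the domain determined by $D$ hyperplanes, taken from the $t_i=0$ and the facets of the domain. There are at most $V=\binom{r+D+2}{D}$ such points.

Prescribe a weak sign for the coefficient of each $\beta_i$, and consider the cone of affine functions that have these signs and are nonnegative on $P$. Above each of the $V$ points, only one choice of $\beta$ needs to be tested, because the signs determine a minimizing choice of the free binary variables. The cone is thus defined by at most $V+r\le2V$ inequalities in dimension $D+2r+1$.

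Modulo its lineality space, the cone has at most $2\sum_{j\le r+D}\binom{2V}{j}$ extreme rays. Functions in the lineality space vanish on $P$. Decomposing a facet-defining function into extreme rays therefore shows that one of these rays defines the same facet. Summing over the $2^r$ sign choices gives
$$F(d,r)\le2^{r+1}\left(\frac{6V}{r+D}\right)^{r+D}.$$
Now (2) follows from $\log V=O(\min\{d,r\}\log(d/r+r/d))$. For $r\ge d$, we have $\log V\le D\log(r/d)+O(D)$, which gives (3). □

## 3. Joint Hulls of a Fixed Number of Scenarios

We first derive valid inequalities that describe $P$. We then show that a facet needs only about half of their parameters, and that this reduced count is the true one.

**3.1 Valid inequalities and a complete description** The description follows the disjunctive approach of Balas (1985); compare Anderson et al. (2020, Proposition 4). Take parameters $\theta=(\kappa,\rho,\omega,\mu)$, where $\kappa,\rho\in\mathbb R^r$, $\omega\in\mathbb R$, and $\mu_s\in\mathbb R^r_+$ for each $s\in\{0,1\}^r$. Define
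$$g_{si}=s_i\kappa_i+(2s_i-1)\mu_{si},\qquad \tau_s=\mathbf 1^\top g_s-\omega .$$
Let $z_s=U$ if $\tau_s\ge0$ and $z_s=L$ otherwise, and put
$$\ell_s(p)=g_s^\top p-\rho^\top s+\tau_sz_s,\qquad p\in\mathbb R^r. \tag{4}$$
Since $\sum_jc_j=1$, every affine function on $P$ has the form
$$\varphi=\gamma^\top c+\omega z-\kappa^\top v+\rho^\top\beta. \tag{5}$$
Substituting $\beta=s$ and $v_i=s_it_i$ yields the identity
$$\varphi=\sum_{j\in[d]}c_j\big(\gamma_j-\ell_s(a_j)\big)+\sum_{i\in[r]}\mu_{si}(2s_i-1)t_i+\tau_s(z_s-z). \tag{6}$$

Proposition 3.1 *The polytope $P$ is described by $c\in\Delta_d$ and the following inequalities, taken over all $\theta$:*
$$\kappa^\top v-\rho^\top\beta-\omega z\le\sum_{j\in[d]}c_j\max_{s\in\{0,1\}^r}\ell_s(a_j). \tag{7}$$
*More precisely, a function (5) is nonnegative on $P$ if and only if there is $\mu\ge0$ such that $\gamma_j\ge\ell_s(a_j)$ for all $j$ and $s$.*

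Proof. If such a $\mu$ exists, every term of (6) is nonnegative at a feasible point with $\beta=s$.

Conversely, suppose $\varphi\ge0$ on $P$, and fix $s$. After the substitution, $\varphi$ is nonnegative on the part of the domain where all $(2s_i-1)t_i\ge0$. Linear programming duality gives $\mu_s\ge0$ such that $\varphi-\sum_i\mu_{si}(2s_i-1)t_i\ge0$ on the whole domain. If that part is empty, a large multiple of a Farkas certificate serves as $\mu_s$. Evaluating (6) at $(c,z)=(e_j,z_s)$ gives $\gamma_j\ge\ell_s(a_j)$. Thus $\varphi\ge0$ follows from (7) and $c\ge0$. □

**3.2 The number of parameters of a facet** Set
$$E=\begin{cases}r2^{r-1}+r-1&\text{if }L=U=0,\\ r2^{r-1}+r&\text{if }L<U.\end{cases}$$
We count facets by sign patterns, a method used for vector partition problems by Onn and Schulman (2001). A family of $N$ affine functions on $\mathbb R^n$ has at most $\sum_{j\le n}2^j\binom Nj\le(2N+1)^n$ sign patterns in $\{-,0,+\}^N$ (Buck, 1943). Scaling a nonzero coordinate to $\pm1$ shows that $N$ linear forms on $\mathbb R^{n+1}$ have at most $1+2(n+1)(2N+1)^n$ patterns.

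Proposition 3.2 *For all $d\ge2$ and $r\ge1$, we have $F(d,r)\le2^{O(r2^r)}(4^rd)^E$.*

Proof. Set aside the at most $d+2r$ facets defined by $c_j\ge0$, or by $v_i\ge0$ or $v_i\ge t_i$ for a function $t_i$ that takes both signs on the domain. Let $\varphi$ define any other facet. If $t_i$ does not take both signs, then $v_i$ equals $t_i$ or $0$ throughout $P$, and we may take $\kappa_i=0$. If $L=U=0$, we take $\omega=0$.

Let $Z_s$ be the set of $(c,z)$ at which the facet has a feasible point with $\beta=s$. Choose one index $s$ for each distinct nonempty set $Z_s$, and call the set of chosen indices $T$. Take $\mu$ from Proposition 3.1 and retain only the $\mu_s$ with $s\in T$. By (6),
$$\mu_{si}>0\quad\Longrightarrow\quad t_i=0\text{ on }Z_s. \tag{8}$$
Each $c_j$ is positive somewhere on the facet, so (6) also gives $\gamma_j=\max_{s\in T}\ell_s(a_j)$.

We claim that, for each $i$, at most $2^{r-1}+1$ of the numbers $\kappa_i$, $\rho_i$ and $\mu_{si}$, $s\in T$, are nonzero. Suppose $\mu_{si}>0$, and let $s'$ differ from $s$ only in position $i$. By (8), switching $\beta_i$ preserves feasibility on $Z_s$. Hence $\rho_i\ge0$ if $s_i=0$, and $\rho_i\le0$ if $s_i=1$. Moreover, $\rho_i=0$ implies $Z_s\subseteq Z_{s'}$.

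**Case A.** Suppose $\rho_i=0$. If $s,s'\in T$ and both $\mu_{si}$ and $\mu_{s'i}$ were positive, then $Z_s=Z_{s'}$, contrary to the choice of $T$. Each of the $2^{r-1}$ pairs $\{s,s'\}$ thus contributes at most one multiplier.

**Case B.** Suppose $\rho_i>0$. Only the $2^{r-1}$ indices with $s_i=0$ can contribute. If $t_i$ does not take both signs, then $\kappa_i=0$ and the claim holds. Otherwise, the facet is not defined by $v_i\ge t_i$, so some $Z_s$ with $s\in T$ contains a point with $t_i<0$. This index has $s_i=0$ and $\mu_{si}=0$, and the claim holds again. The case $\rho_i<0$ is symmetric.

Consequently, the retained parameters have at most $E+1$ nonzero entries. Define the *type* of the facet by recording the set $T$, the representative of each nonempty $Z_s$, the support of the retained parameters, and the signs of $\tau_s$ for $s\in T$. There are $2^{O(r2^r)}$ types.

By (6), the type and the signs of $\ell_s(a_j)-\ell_{s'}(a_j)$, for $s,s'\in T$ and $j\in[d]$, determine every $Z_s$, and hence the facet. For a fixed type, these differences are at most $d\binom{2^r}{2}$ linear forms in at most $E+1$ variables. The sign pattern bound completes the proof. □

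**3.3 A matching lower bound** The functions $\ell_s$ divide $\mathbb R^r$ into cells according to which of them is largest. We construct a division whose walls can be moved independently at $E$ locations. Passing the walls through one data column at each location produces a facet.

Theorem 3.1 *Fix $r\ge2$, and fix $L=U=0$ or $L<U$. Let $a_1,a_2,\dots$ be independent, with a common density that is positive near $-U\mathbf 1$. Almost surely, the polytope $P$ formed from the first $d$ columns has $\Theta(d^E)$ facets as $d\to\infty$. In particular,*
$$F_S(d,r)=\Theta\big(d^{\,r2^{r-1}+r-1}\big),\qquad F_Q(d,r)=\Theta\big(d^{\,r2^{r-1}+r}\big).$$
*Moreover, for every integer $M\ge1$,*
$$F\big(EM+(r+1)2^r,\ r\big)\ge M^E. \tag{9}$$

Proof. Proposition 3.2 supplies the upper bounds. For the lower bounds, shift $z$ and the columns in opposite directions and rescale, so that $U=0$ and the density is positive on $[-1,3]^r$.

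**Step 1: a base point.** Let $\mathcal T$ be the linear space of parameters with $\mu_{si}=0$ whenever $s=\mathbf 0$ or $s_i=1$, and with $\omega=0$ if $L=0$. We impose no sign restrictions in $\mathcal T$. Its dimension is $E+1$. On $\mathcal T$, define $\ell_s$ by (4) with $z_{\mathbf 0}=L$ and $z_s=0$ for $s\ne\mathbf 0$. Then $\ell_s$ depends linearly on $\theta$, and $\ell_{\mathbf 0}=\omega|L|$ is constant.

For a small $\epsilon>0$, define $\theta^0\in\mathcal T$ by $\kappa=\rho=\mathbf 1$, by $\mu_{si}=\epsilon|s|$ for $s_i=0$, and by $\omega=\epsilon$ if $L<0$. Near $\theta^0$, all permitted multipliers are positive, $\tau_s>0$ for $s\ne\mathbf 0$, and $\tau_{\mathbf 0}<0$ if $L<0$. Our choice of $z_s$ thus agrees there with Section 3.1. At $\theta^0$,
$$\ell^0_s(p)=\sum_is_i(p_i-1)-\epsilon|s|\sum_i(1-s_i)p_i\quad(s\ne\mathbf 0),\qquad \ell^0_{\mathbf 0}=\epsilon|L|.$$
The following two properties hold for $\epsilon=0$ and persist for small $\epsilon$.

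(i) Near $2s$, the function $\ell^0_s$ is the unique largest one.

(ii) If $s_i=0$ and $s'=s+e_i$, then the hyperplane $\ell^0_s=\ell^0_{s'}$ has a nonempty relatively open piece near $2s+e_i$ on which these two functions exceed all others. We call this piece a *wall*.

**Step 2: the walls determine $\theta^0$ up to scaling.** Suppose that $\theta\in\mathcal T$ satisfies $\ell_s=\ell_{s'}$ on the wall of every edge $\{s,s'\}$ of the cube. Then each difference $\ell_{s'}-\ell_s$ is a multiple of $\ell^0_{s'}-\ell^0_s$.

Consider a square with vertices $s$, $s+e_i$, $s+e_j$ and $s+e_i+e_j$. The two differences of the $\ell^0$ at $s$ are $p_i-1+O(\epsilon)$ and $p_j-1+O(\epsilon)$. The mixed second difference is $\epsilon(p_i+p_j)$ if $s\ne\mathbf 0$, and $\epsilon(p_i+p_j+|L|)$ if $s=\mathbf 0$. These three affine functions are linearly independent for small $\epsilon>0$.

Up to scaling, the only linear relation among the four differences around the square is therefore that they sum to zero. The four multiples must be equal. Since squares connect all edges of the cube, all multiples are equal.

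After subtracting this multiple of $\theta^0$, every $\ell_s$ equals the constant $\omega|L|$. Hence $\kappa=0$, $\mu=0$, and $-\rho^\top s=\omega|L|$ for all $s\ne\mathbf 0$. Taking $s=e_1$, $e_2$ and $e_1+e_2$ gives $\omega|L|=0$, and then $\omega=0$ and $\rho=0$.

Thus the linear forms $\theta\mapsto\ell_s(p)-\ell_{s'}(p)$, with $p$ on the corresponding wall, have common kernel $\mathbb R\theta^0$. Choose $E$ independent forms, at points $p^1,\dots,p^E$.

**Step 3: placing the columns.** For each $s$, choose $r+1$ small closed balls in the region (i), such that any selection of one point per ball has $2s$ in the interior of its convex hull. Suppose that each ball contains a column. Fix one column per ball, and call these the *anchors* of $s$.

Choose small disjoint balls $B_1,\dots,B_E$ around $p^1,\dots,p^E$, and select one column in each. Replace each $p^k$ by the selected column in its linear form. If the balls are small enough, the forms remain independent, and their kernel is spanned by some $\theta$ as close to $\theta^0$ as we wish. Put
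$$\gamma_j=\max_s\ell_s(a_j),\qquad J_s=\{j:\gamma_j=\ell_s(a_j)\}.$$
The anchors of $s$ belong to $J_s$. Each selected column belongs to both $J_s$ and $J_{s'}$, where $\{s,s'\}$ is the edge of its wall. The function $\varphi$ in (5) is nonnegative on $P$.

**Step 4: $\varphi$ defines a facet.** Take $c$ supported on the anchors of $\mathbf 0$ with $Ac=0$, and take $z=0$ and $\beta=\mathbf 1$. At this point $\varphi=\omega|L|+\rho^\top\mathbf 1>0$, so the face is proper.

Let $\varphi'$, with coefficients $(\gamma',\omega',\kappa',\rho')$, vanish on the face. Take $\omega'=0$ if $L=0$. For $s\ne\mathbf 0$, identity (6) shows that the face contains every feasible point with $\beta=s$, $z=0$ and $c$ in the subspace
$$\{c\in\mathbb R^{J_s}:(Ac)_i=0\text{ whenever }s_i=0\}.$$
Because of the anchors, some such $c\in\Delta_d$ is positive on all of $J_s$ and satisfies $Ac=2s$. These feasible vectors $c$ therefore span the subspace.

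It follows that the linear form with coefficients $\gamma'_j+\rho'^\top s-\sum_is_i\kappa'_iA_{ij}$, $j\in J_s$, is a combination of the forms $(Ac)_i$ with $s_i=0$. Denote the coefficients of the combination by $-\mu'_{si}$. This defines $\theta'\in\mathcal T$ with
$$\gamma'_j=\ell'_s(a_j),\qquad j\in J_s. \tag{10}$$
For $s=\mathbf 0$, use $z=L$ and a vector $c$ that is positive on $J_{\mathbf 0}$ and has $Ac<0$. All nearby points of the simplex supported on $J_{\mathbf 0}$ lie in the face, so (10) holds for $s=\mathbf 0$ as well.

Applying (10) to the selected columns shows that $\theta'$ lies in the kernel of the $E$ forms. It is therefore a multiple of $\theta$. Every $j$ belongs to some $J_s$, so $\gamma'$ is the same multiple of $\gamma$. Hence $\varphi$ defines a facet.

**Step 5: counting.** If two selections give the same facet, their vectors $\gamma$ are proportional. The anchors are affinely independent, so their families $(\ell_s)$ are proportional too. A column used only in the second selection then lies on a hyperplane $\ell_s=\ell_{s'}$ determined by the first selection. This event has probability zero.

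Almost surely, each ball contains $\Omega(d)$ of the first $d$ columns, which gives $\Omega(d^E)$ facets. For (9), place one column in each anchor ball and $M$ independent uniform columns in each $B_k$. □

Remark 3.1 *For SSD with two scenarios, the facets just constructed have the form*
$$\begin{aligned}\kappa^\top v-\rho^\top\beta\le\sum_{j\in[d]}c_j\max\{&0,\ \ \kappa_1A_{1j}-\mu_2A_{2j}-\rho_1,\ \ \kappa_2A_{2j}-\mu_1A_{1j}-\rho_2,\\ &\kappa_1A_{1j}+\kappa_2A_{2j}-\rho_1-\rho_2\}.\end{aligned}$$
*Ties at five criteria fix the six parameters up to scaling. In the one-scenario inequalities $v-a_k\beta\le\sum_j[a_j-a_k]_+c_j$ of Küçükyavuz and Noyan (2016), a single tie at criterion $k$ suffices.*

Remark 3.2 *For CVaR, the density assumption places outcome components on both sides of $U$, as can happen when $U$ is a quantile-based bound. We do not claim this exponent when $U$ exceeds all outcome components.*

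## 4. Joint Hulls of Many Scenarios

When $r$ is large, we let almost every scenario choose independently a supporting line of one convex function. To obtain facets, a few of the lines must determine that function. We first isolate this step, which is used again in Section 5.

**4.1 Rigid functions with many edges** Let $X$ be a polytope, and let $\mathcal G$ be a linear space of continuous piecewise linear functions on $X$, with $\dim\mathcal G\le h$. Assume that $\mathcal G$ contains the constants and an affine function $w$.

A univariate affine function $\lambda$ is an *edge* of $G\in\mathcal G$ if $G\ge\lambda(w)$ on $X$ and the *contact set* $\{x:G(x)=\lambda(w(x))\}$ contains two points with different values of $w$. Distinct edges have distinct slopes and distinct contact sets.

Lemma 4.1 *Suppose that some $G_0\in\mathcal G$ satisfies $G_0\ge w^2$, with equality at $W+1\ge3$ points having distinct values of $w$. Then there are a function $G\in\mathcal G$ with at least $\max\{2,W/h\}$ edges and a set $\Lambda$ of at most $h$ of its edges with the following property. If $G'\in\mathcal G$ is an affine function of $w$ on each contact set of an edge in $\Lambda$, then $G'\in\mathrm{span}\{G,1,w\}$.*

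Proof. The $W+1$ equality points give vertices of the lower convex hull of $\{(w(x),G_0(x)):x\in X\}$. Let $x^0,\dots,x^n$, with $n\ge W$, represent all its vertices in increasing order of $w$. For $G\in\mathcal G$, let $\lambda_k^G$ interpolate the pairs $(w,G)$ at $x^{k-1}$ and $x^k$. Consider the cone
$$\mathcal C=\{G\in\mathcal G:\ \lambda_1^G=0,\ \ G\ge\lambda_k^G(w)\text{ on }X\text{ for all }k\in[n]\}.$$
It is polyhedral because the functions in $\mathcal G$ are affine on the cells of a common finite subdivision. It is pointed because its members are nonnegative.

For each member, the slopes of $\lambda_1^G,\dots,\lambda_n^G$ are nondecreasing. For the member $G_0-\lambda_1^{G_0}(w)$, they increase strictly. Write this member as a sum of at most $h$ extreme rays. One summand $G$ has at least $(n-1)/h$ strict increases, and hence at least $\max\{2,W/h\}$ edges.

Suppose $G'$ is affine in $w$ on the contact set of every $\lambda_k^G$. On the $k$th set it equals $\lambda_k^{G'}(w)$, since that set contains $x^{k-1}$ and $x^k$. Thus $G'-\lambda_1^{G'}(w)$ satisfies with equality every constraint of $\mathcal C$ that is tight at $G$, and it is a multiple of $G$. The conditions on $G'$ are linear, so at most $h$ of the contact sets impose all of them. □

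**4.2 One choice per scenario** The next construction passes to a face on which two ordering inequalities, of the kind introduced by Küçükyavuz and Noyan (2016), are tight. Its self-similar approximation of the square adapts the sawtooth identity of Yarotsky (2017).

Proposition 4.1 *For integers $m\ge1$, $q\ge2$ and $r>20mq$,*
$$\min\{F_S(m+2,r),\,F_Q(m+1,r)\}\ \ge\ \left\lfloor\frac{q^m}{10m}\right\rfloor^{\,r-20mq}.$$

Proof. **Step 1: the instance.** Put $X=[0,1]^m$, $w=x_1$, $Y=q+2$ and $R=r-14mq$. We apply Lemma 2.1 to the box $B=X\times[0,Y+2R+2]$, with coordinates $(x,y)$.

Let $\mathcal U$ consist of the $2m-1$ linear forms $qx_i$ for $i\le m$ and $qx_i-x_{i+1}$ for $i<m$. For $u\in\mathcal U$, let $K_u$ be the set of multiples of $1/2$ in the interior of the interval $u(X)$. We linearize three groups of functions.

(a) For each pair $(y',y'')\in\{(0,1),(1,Y)\}$, take $y-y'$, $y-y''$, and $y-y'-(1+x_i)/3$ for $i\in[m]$.

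(b) For each $u\in\mathcal U$, take $u-\eta$ for $\eta\in K_u$, and $u-y-\eta$ for $\eta\in K_u\cup(K_u-1)$.

(c) For $k\in[R]$, take $t_k=y-Y-2k$ if $k$ is even, and $t_k=y-Y-2k-w$ if $k$ is odd.

We also write $t_0=y-Y$. The box and groups (a) and (b) use at most
$$2(m+1)+2(m+2)+(2m-1)(4q+4)\le14mq$$
scenarios, so the total is at most $r$.

For each pair in (a), the binary variable of $y-y''$ is at most that of $y-y'$. Let $\Phi$ be the face of $P_B$ on which both inequalities are tight. Its feasible points lie above the three pieces $y=0$, $y=1$ and $y\ge Y$. On $\Phi$, the variables of one pair span the affine functions of $(x,y)$ multiplied by the indicator of $y\ge y''$. Together with $1$, $x$ and $y$, group (a) therefore spans exactly the functions that are separately affine on the three pieces.

The variables of (c) vanish on the first two pieces. Since
$$t_k-t_{k+1}=2+(-1)^kw>0, \tag{11}$$
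the feasible points above the third piece fall into *strips* $k=0,\dots,R$. In strip $k$, exactly the first $k$ binary variables of (c) equal one. There $t_k\ge0$, and $t_{k+1}\le0$ if $k<R$.

**Step 2: functions vanishing on the first two pieces.** Let $\mathcal G$ be spanned by the affine functions of $x$ and the sums
$$\sum_{\eta\in K_u\cap\mathbb Z}[u-\eta]_+,\qquad \sum_{\eta\in K_u\setminus\mathbb Z}[u-\eta]_+,\qquad u\in\mathcal U.$$
Its dimension is at most $h=5m$. Consider the affine functions on $\Phi$ that vanish at all feasible points with $y\in\{0,1\}$. We claim that their restrictions to the strips are exactly the families
$$G(x)+\psi_k(w,y),\qquad G\in\mathcal G,\quad \psi_k\text{ affine},\quad \psi_k-\psi_{k-1}\in\mathrm{span}\{1,t_k\}\ \ (k\in[R]). \tag{12}$$

Take such an affine function. Each binary variable of (b) can be switched alone at some feasible point with $y\in\{0,1\}$, so its coefficient is zero. Let $\alpha_{u\eta}$ and $\alpha'_{u\eta}$ be the coefficients of $[u-\eta]_+$ and $[u-y-\eta]_+$.

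The hyperplanes $u=\eta$, for $u\in\mathcal U$ and $\eta\in K_u$, are distinct and cross the interior of $X$. The changes of slope along each of them must cancel. At $y=0$ this gives $\alpha_{u\eta}=-\alpha'_{u\eta}$, and at $y=1$ it gives $\alpha_{u\eta}=-\alpha'_{u,\eta-1}$. Thus $\alpha_{u\eta}$ depends only on $u$ and on $\eta$ modulo one. All functions $u-y-\eta$ are negative for $y\ge Y$, so the restriction has the form (12).

Conversely, given (12), read the periodic coefficients $\alpha_{u\eta}$ from $G$, and let $-\alpha'_{u\eta}$ be their periodic extension. The contribution of (b) is then affine on each of the first two pieces, and group (a) can cancel it. Groups (a) and (c) supply the remaining terms on the strips. This proves the claim.

**Step 3: a function with many edges.** Let $\chi$ be the function of period one that equals $x(1-x)$ on $[0,1]$. It is nonnegative and 1-Lipschitz. On $[0,1]$, the function $f(x)=q^{-2}\chi(qx)-\chi(x)$ is the piecewise linear interpolant of $x^2-x$ at the multiples of $1/q$. All its changes of slope are equal. Hence
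$$G_0(x)=x_1+\sum_{i=1}^mq^{2-2i}f(x_i)+\sum_{i=1}^{m-1}q^{-2i}\,\mathrm{dist}(qx_i-x_{i+1},\mathbb Z)$$
belongs to $\mathcal G$. Regrouping the terms gives
$$G_0-w^2=q^{-2m}\chi(qx_m)+\sum_{i=1}^{m-1}q^{-2i}\big(\chi(qx_i)-\chi(x_{i+1})+\mathrm{dist}(qx_i-x_{i+1},\mathbb Z)\big)\ge0.$$
Equality holds when $x_1$ is a multiple of $q^{-m}$ and each $x_{i+1}$ is the fractional part of $qx_i$. Apply Lemma 4.1 with $W=q^m$ to obtain $G$ and $\Lambda$.

**Step 4: the facets.** Sort the edges of $G$ by slope, and split them as evenly as possible into a lower and an upper half. For $k=0,\dots,R$, choose an edge $\lambda_k$ with slope $b_k$, from the upper half if $k$ is even and from the lower half if $k$ is odd. Fix the first $2h$ choices so that they include all of $\Lambda$.

Put $\sigma_k=(-1)^k(b_k-b_{k+1})>0$ for $k<R$, and $\sigma_R=0$. Let $\varphi$ vanish on the first two pieces, and set
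$$\varphi=G(x)-\lambda_k(w)+\sigma_kt_k\qquad\text{on strip }k.$$
By (11), the expressions on strips $k$ and $k+1$ differ by a member of $\mathrm{span}\{1,t_{k+1}\}$. Step 2 thus shows that $\varphi$ extends to an affine function on $\Phi$. It is nonnegative, and it is not identically zero because $G$ has at least two edges.

Let $\varphi'$ vanish on the zero set of $\varphi$, and write it in the form (12) as $G'+\psi'_k$. In strip $k$, the zero set contains all points with $t_k=0$ and $x$ in the contact set of $\lambda_k$. Hence $G'$ is affine in $w$ on that contact set. By Lemma 4.1, we can subtract a multiple of $\varphi$ and arrange that $G'=0$.

Each $\psi'_k$ now vanishes at two points of the line $t_k=0$ in the $(w,y)$-plane, so $\psi'_k=\sigma'_kt_k$. The functions $1$, $t_k$ and $t_{k+1}$ are linearly independent, so (12) forces $\sigma'_k=0$ for $k<R$. Since $\sigma_R=0$, the zero set also contains points with $t_R>0$, which forces $\sigma'_R=0$. Therefore $\varphi$ defines a facet of $\Phi$.

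The facet determines the contact set of each $\lambda_k$, so different choices give different facets. There are $R+1-2h\ge r-20mq$ free choices, each with at least $\lfloor q^m/(10m)\rfloor$ options. □

Theorem 4.1 *As $r/d\to\infty$, uniformly over $d\ge3$,*
$$\log F_S(d,r)=(1+o(1))(d-2)\,r\log(r/d),\qquad \log F_Q(d,r)=(1+o(1))(d-1)\,r\log(r/d).$$

Proof. The upper bounds follow from (3). For the lower bounds, apply Proposition 4.1 with $m=D-1$ and $q=\lfloor(r/d)/\log(r/d)\rfloor$. Then $20mq=o(r)$, and
$$\log\lfloor q^m/(10m)\rfloor\ge m\log q-\log(20m)=(1-o(1))\,m\log(r/d).\qquad□$$

Corollary 4.1 *Fix $d\ge3$ and $\epsilon\in(0,1)$. For all large $r$, and for both SSD and CVaR, there is an instance in which intersecting the joint hulls of all groups of at most $(1-\epsilon)r$ scenarios does not give $P$.*

Proof. The intersection has at most $2^rF(d,\lfloor(1-\epsilon)r\rfloor)$ facets. By Theorem 4.1, this is less than $F(d,r)$ for large $r$. □

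## 5. Joint Hulls for Arbitrary Numbers of Criteria and Scenarios

It remains to treat instances in which $r$ grows but stays below $d$. Here the independent choices are made by pairs of criteria, and the binary variables select the active pair.

**5.1 One choice per pair of criteria** We use a theorem of Wendel (1962). The probability that $N\ge n$ independent standard Gaussian vectors in $\mathbb R^n$ lie in a common closed half-space through the origin is $2^{1-N}\sum_{j<n}\binom{N-1}{j}$. This is at most $1/2$ when $N\ge2n$.

Proposition 5.1 *Let $m\ge1$, $q\ge2$, $r\ge8m+1$ and $R$ be integers, and put $h=m(q+1)$. If $h\le R\le2^{r-3}$, then*
$$F_S(h+2R,\,r)\ge(q^m/h)^{R-h}.$$

Proof. **Step 1: the instance.** Given $u_1,\dots,u_{r-1}\in\mathbb R^{2m}$, call $s\in\{0,1\}^{r-1}$ *good* if the inequalities $u_i^\top b\ge0$, over all $i$ with $s_i=0$, force $b=0$. At least half of all vectors $s$ have at least $4m$ zeros. By Wendel's theorem, some choice of the $u_i$ makes at least $2^{r-3}$ vectors good. Fix such a choice and a set $\Sigma$ of $R$ good vectors.

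Write the coordinates of $(m+1)c$ as $\pi_{ik}$, for $i\in[m]$ and $0\le k\le q$, and $\nu_{s0},\nu_{s1}$, for $s\in\Sigma$. Put $x_i=\sum_k(k/q)\pi_{ik}$ and $\nu_s=\nu_{s0}+\nu_{s1}$. Let $b(c)\in\mathbb R^{2m}$ collect the residuals of the equations
$$\sum_k\pi_{ik}=1\quad(i\le m),\qquad x_{i+1}=\sum_{k\text{ odd}}\pi_{ik}\quad(i<m), \tag{13}$$
$$x_1=\sum_{s\in\Sigma}\nu_{s1}. \tag{14}$$
Let $\xi=\sum_s\nu_ss$. Choose $\epsilon>0$ such that $2\epsilon\sum_i|u_i^\top b(c)|<1$ on the simplex, and define
$$t_i=\xi_i-\epsilon\,u_i^\top b(c)\quad(i<r),\qquad t_r=1-\sum_s\nu_s.$$

**Step 2: a face.** Pass to the face $v_r=0$, $v_r=t_r$, $\beta_r=0$, on which $\sum_s\nu_s=1$, and drop the last components of $v$ and $\beta$. At a feasible point, $\beta_i=0$ implies
$$0\le\xi_i\le\epsilon\,u_i^\top b. \tag{15}$$
Consider the affine function $\varphi_0=\sum_{i<r}(\beta_i-\xi_i)$. At feasible points,
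$$\varphi_0=\sum_{s\in\Sigma}\nu_s\|s-\beta\|_1-2\sum_{i:\beta_i=0}\xi_i.$$
If $\beta\notin\Sigma$, the first sum is at least one, and (15) gives $\varphi_0>0$. If $\beta\in\Sigma$, then (15) forces $b=0$, and the second sum vanishes. In that case $\varphi_0\ge0$, with equality exactly when $\nu_\beta=1$.

Thus $\varphi_0=0$ defines a face $\Phi$. Let $X=\{\pi\ge0:(13)\}$ and $w=x_1$. The feasible points of $\Phi$ correspond to all pairs $(s,\pi)\in\Sigma\times X$, through
$$v=\beta=s,\qquad \nu_{s1}=w,\qquad \nu_{s0}=1-w,$$
with all other $\nu$-variables zero. Let $\mathcal G$ be the space of affine functions on $X$, so that $\dim\mathcal G\le h$. The affine functions on $\Phi$ are exactly $G(\pi)+\psi_s(w)$, where $G\in\mathcal G$ and the $\psi_s$ are arbitrary univariate affine functions.

**Step 3: a function with many edges.** Define
$$G_0=x_1+\sum_{i=1}^mq^{2-2i}\sum_k\pi_{ik}\big((k/q)^2-k/q\big),$$
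and put $x_{m+1}=\sum_{k\text{ odd}}\pi_{mk}$. Let $V_i$ be the variance of $k/q$ under the distribution $\pi_i$. Keeping only pairs of opposite parity gives
$$V_i=q^{-2}\sum_{k<k'}\pi_{ik}\pi_{ik'}(k-k')^2\ge q^{-2}\chi(x_{i+1}),$$
where $\chi(x)=x(1-x)$ on $[0,1]$ as before. Therefore
$$G_0-w^2=q^{-2m}\chi(x_{m+1})+\sum_{i=1}^mq^{2-2i}\big(V_i-q^{-2}\chi(x_{i+1})\big)\ge0.$$
Let $x_1\in[0,1]$ be a multiple of $q^{-m}$. Successively choose $\pi_i$ supported on two consecutive integers with mean $qx_i$. Each variance bound is then tight, and $x_{i+1}$ is a multiple of $q^{i-m}$. In particular $x_{m+1}\in\{0,1\}$, so $G_0=w^2$. Apply Lemma 4.1 with $W=q^m$ to obtain $G$ and $\Lambda$.

**Step 4: the facets.** Assign an edge $\lambda_s$ of $G$ to each $s\in\Sigma$, fixing $h$ assignments so that they include all of $\Lambda$. The function $\varphi=G-\lambda_s(w)$ is nonnegative and not identically zero on $\Phi$.

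Suppose $G'+\psi'_s(w)$ vanishes on its zero set. By Lemma 4.1, we can subtract a multiple of $\varphi$ and arrange that $G'=0$. Each $\psi'_s$ then has two distinct roots, so it is zero. Hence $\varphi$ defines a facet. Different assignments have different contact sets, and each of the $R-h$ free assignments has at least $q^m/h$ options. □

**5.2 The order of the facet complexity** We now combine the three constructions.

Theorem 5.1 *For all $d\ge3$ and $r\ge1$, and for both $F=F_S$ and $F=F_Q$,*
$$\log F(d,r)=\Theta\Big(r\,\min\{d,2^r\}\,\log\Big(\frac dr+\frac rd\Big)\Big),$$
*with absolute implied constants.*

Proof. If $d\le2^r$, the upper bound is (2). If $d>2^r$, Proposition 3.2 gives $\log F=O(r2^r\log d)$, and $\log d=O(\log(d/r+r/d))$ because $r<\log_2d$.

For the lower bound it suffices to treat $F_S$. If $r<10^5$, the claimed order is $\log d$, and $F_S\ge d$ suffices. Assume $r\ge10^5$. We use monotonicity in $d$ in each case.

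**Case A.** Suppose $d\le r$. Take $m=\min\{d-2,\lfloor r/10^5\rfloor\}$ and $q=\lfloor r/(40m)\rfloor\ge2500$. Then $m=\Omega(d)$, $\log q=\Omega(\log(2r/d))$, and $\lfloor q^m/(10m)\rfloor\ge q^{m/2}$. Proposition 4.1 gives
$$\log F_S\ge\tfrac14\,rm\log q=\Omega\big(rd\log(2r/d)\big).$$

**Case B.** Suppose $r<d\le4^r$. Put $d'=\min\{d,2^r\}$, $m=\lfloor r/100\rfloor$, $q=\lfloor4d'/r\rfloor\ge4$ and $R=\lfloor d'/8\rfloor$. Then $h=m(q+1)\le d'/20$, and
$$h+2R\le d,\qquad R\le2^{r-3},\qquad R-h\ge d'/20,\qquad q^m/h\ge q^{m/2}.$$
Proposition 5.1 gives $\log F_S=\Omega(rd'\log(2d'/r))$. Since $d\le4^r$, we have $\log(2d'/r)=\Omega(\log(2d/r))$.

**Case C.** Suppose $d>4^r$. Both $E$ and $(r+1)2^r$ are at most $d^{0.6}$, so (9) applies with some $M\ge d^{1/3}$. Thus $\log F_S\ge\frac13E\log d=\Omega(r2^r\log d)$. □

**6. Conclusions** The one-scenario hull descriptions extend to any number of scenarios through inequalities (7), but their linear size is lost at the second scenario. For a fixed number of scenarios, we have found the exact polynomial degree of the worst-case facet count. For three or more criteria, we have found the order of its logarithm in every regime, and the leading constant when scenarios greatly outnumber criteria.

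These bounds concern exact descriptions in the original variables. With additional variables, the disjunctive formulation of Balas (1985) describes $P$ by $O(2^r(d+r))$ inequalities, so separation for small groups of scenarios remains tractable. Whether a small subfamily of (7) captures most of the strength of the joint hull in practice is a question for further study.
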